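# ON THE *P*-COVERAGE PROBLEM WITH FINITELY MANY FORBIDDEN INDUCED SUBGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We classify the $p$-coverage problem on all classes of instances obtained by excluding finitely many induced subgraphs from the client–site incidence graph. Suppose that one of the excluded graphs is a forest of paths and subdivided claws. Then the problem with $m$ clients, $n$ sites and arbitrary real data can be solved for all $p$ in $O(mn)+n^{O(\log^2 n)}$ time. Moreover, minimum cardinality set covering and maximal covering have polynomial-time approximation schemes, and for non-negative penalties the least total penalty is convex in the number of facilities up to a shift of $O(\log^2 n)$. For every other finite list these two special cases are NP-hard and have no such scheme unless P = NP, and convexity can fail by a shift of $\Omega(n)$. If penalties of either sign are allowed, the division into quasi-polynomial and NP-hard cases extends to all finite lists of forbidden submatrices.*

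**OR/MS subject classification:** Analysis of algorithms, computational complexity: dichotomy for covering problems; Dynamic programming: branching and decomposition; Facilities/equipment planning, location, discrete: $p$-coverage problem

## 0. Introduction

Van Hoesel and Wagelmans (1991) solve the $p$-coverage problem on the real line for a whole range of values of $p$, and show that the least total penalty is convex in the number of facilities. Their starting point is that opening a facility splits the problem into independent parts. They end by asking which other problems have structural properties of this kind.

The line is by now well understood; see Chen and Wang (2014), Brank and Hočevar (2026), and Chi and Lian (2026) for the underlying path problem. Polynomial algorithms are also known for totally balanced matrices (Broin and Lowe, 1986). If the incidence graph excludes a complete bipartite graph as well as a subdivided claw, then its treewidth is bounded (Lozin and Razgon, 2022). For dense matrices the usual width parameters do not suffice: bipartite graphs without an induced path on eight vertices already have unbounded mim-width (Brettell et al., 2022).

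In this paper we treat every class defined by finitely many forbidden induced subgraphs of the incidence graph. If a forest of paths and subdivided claws is forbidden, we show that a logarithmic number of open facilities suffices to split the problem. This yields a quasi-polynomial exact algorithm, approximation schemes for two special cases, and an approximate convexity theorem. For all other such classes we prove hardness and non-convexity.

The closest earlier work concerns independent sets. Alekseev (1982) identified the same forests as the only candidates for tractability, and our basic hardness argument is his. Quasi-polynomial algorithms were given for excluded paths by Gartland and Lokshtanov (2020) and by Pilipczuk, Pilipczuk and Rzążewski (2021), and for excluded subdivided claws by Gartland et al. (2024). Chudnovsky et al. (2025) prove a related theorem on separators that consist of few neighbourhoods.

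These results use the neighbourhoods of arbitrary vertices. In a covering problem only the neighbourhood of a site can be removed, because covering a client does not dispose of the other sites that serve it. Inclusion–exclusion (cf. Van Rooij, Nederlof and Van Dijk, 2009) gets around this for excluded paths and small integer data. However, it requires counting independent sets, which the algorithm for subdivided claws does not do. We give a direct method that branches on sites only.

Section 1 describes the problem and Section 2 contains the splitting rule. In Section 3 we derive the exact algorithm and the convexity theorem, and in Section 4 the approximation schemes. Section 5 deals with the remaining classes and with forbidden submatrices. Section 6 states what is left unsettled.

## 1. Problem description

Let $A$ be an $m\times n$ matrix with entries 0 and 1. Its rows are *clients* and its columns are *sites*. Site $j$ can serve client $i$ if $a_{ij}=1$. Opening a facility at site $j$ costs $c_j$, and a penalty $b_i$ is due if no open site can serve client $i$. Let $Z(q)$ be the least total cost with exactly $q$ open sites. The $p$-coverage problem asks for $\min_{q\le p}Z(q)$.

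Unless stated otherwise the data are arbitrary reals, and an addition or comparison takes unit time. Weighted set covering is obtained by choosing large penalties.

The *incidence graph* $G$ is the bipartite graph in which client $i$ and site $j$ are adjacent if $a_{ij}=1$. It is *$H$-free* if it has no induced subgraph isomorphic to $H$.

A *tripod*, or subdivided claw, is a tree with exactly three leaves. Its vertex of degree three is its *centre*. We write $Y_t$ for the tripod whose leaves all have distance $t$ from the centre. A *tripod forest* is a graph in which every component is a path or a tripod.

The problem on the line has a $Y_3$-free incidence graph. A site cannot be the centre, since of three intervals through one point, one lies in the union of the other two. If a client is the centre, with sites $x<y<z$ next to it, then the interval that follows $y$ lies strictly between $x$ and $z$. The site after that is therefore adjacent to the centre.

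Until the end of Section 4 we fix a tripod forest $H$ with $t\ge1$ vertices and assume that $G$ is $H$-free. Then $G$ has no induced subgraph consisting of $t$ disjoint copies of $Y_t$. All constants may depend on $H$.

Identical rows can be merged, adding their penalties, in $O(mn)$ time. Few rows remain.

**Lemma 1** If $n\ge2$, then $A$ has at most $n^{2t}$ distinct rows.

**Proof** Otherwise, by the lemma of Sauer (1972), there are $2t$ columns in which every 0/1 pattern occurs. Represent one colour class of $H$ by at most $t$ of these columns. For each vertex of the other class choose a row with the required pattern, using the remaining columns to make these rows distinct. This gives an induced copy of $H$. □

## 2. Splitting the problem

To *close* a site is to delete it from the graph. To *open* it is to delete it together with all clients adjacent to it. A *branching rule* repeatedly names a site of the current graph, which is then closed or opened. The rule has no control over the outcome.

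**Theorem 1** Suppose that $n\ge8$ and that the rows of $A$ are distinct. There is a branching rule, taking polynomial time per step, with the following property. Whatever the outcomes, at most $C\log n$ sites are opened, and every component of the final graph has at most $3n/4$ sites. The constant $C$ depends only on $H$.

We need three lemmas. Two vertex sets *touch* if they intersect or are joined by an edge. A site *hits* a vertex set if it is adjacent to a client in that set. Opening the site then destroys the set, that is, it deletes at least one of its vertices. Since $G$ is bipartite, we have:

(∗) If two connected sets, each with at least two vertices, touch, then a site of one of them hits the other.

Let $K$ be a connected vertex set. A *leg* of $K$ is an induced path $u_0,\ldots,u_t$, disjoint from $K$, of which $u_0$ and no other vertex has a neighbour in $K$. The following argument is standard for triangle-free graphs.

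**Lemma 2** In a $Y_t$-free bipartite graph, among any three legs of $K$ there are two that touch.

**Proof** Suppose not. Take an inclusion-minimal $K'\subseteq K$ which together with the three legs induces a connected graph $J$. Every vertex of $J$ is a cut vertex, except the three far ends of the legs.

If $J$ had a cycle, it would have a 2-connected block with at least four vertices. All of these would be cut vertices. Behind each of them there would be a different vertex that is not a cut vertex, whereas there are only three such vertices.

Hence $J$ is a tree with three leaves. On each leg $u_1,\ldots,u_t$ have degree at most two, so $J$ contains an induced $Y_t$. □

**Lemma 3** Let $k$ and $\ell$ be constants. Let $\mathcal F$ be a given family of connected vertex sets of $G$, each with between 2 and $\ell$ vertices. Suppose that among any $k$ members there are two that touch. Then a branching rule destroys all members with $O(\log(|\mathcal F|+1))$ openings.

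**Proof** Suppose that $f>0$ members survive. By Turán's theorem at least $f^2/k$ ordered pairs $(P,Q)$ of them touch, pairs with $P=Q$ included. By (∗), for at least half of these pairs a site of $P$ hits $Q$. So some surviving site hits at least $f/(2k\ell)$ surviving members.

Name this site. An opening multiplies $f$ by at most $1-1/(2k\ell)$, and a closing does not increase $f$. □

Now put
$$L=6t+2,\qquad \delta=\frac1{128},\qquad s=t+2,\qquad \eta=\frac{\delta^4}{20s^2(L+1)}.$$
An unordered pair $e$ of distinct sites is *close* if their distance in the current graph is at most $L$. Let $\mathcal P_e$ be the set of paths of length at most $L$ between them. Let $\varphi(v,e)$ be the fraction of these paths that site $v$ hits.

The proof of the next lemma uses random embeddings, in the way they are used for separator theorems (cf. Korhonen and Lokshtanov, 2024).

**Lemma 4** If a $Y_t$-free incidence graph has at most $n$ sites and at least $\delta n^2$ close pairs, then some site $v$ satisfies
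$$\sum_{e\text{ close}}\varphi(v,e)\ge\eta n^2. \tag{1}$$

**Proof** Suppose that there is no such site. For close pairs $e,e'$ let $\pi(e,e')$ be the probability that two paths, drawn independently and uniformly from $\mathcal P_e$ and $\mathcal P_{e'}$, touch. A path has at most $L+1$ sites, so (∗) gives
$$\sum_{e,e'}\pi(e,e')\le 2\cdot\frac{n^2}{2}\,(L+1)\,\eta n^2=(L+1)\eta n^4. \tag{2}$$

Consider the graph on the sites whose edges are the close pairs. Repeatedly deleting vertices of degree less than $\delta n$ leaves a non-empty graph $\Gamma$ of minimum degree at least $\delta n$.

Map $Y_s$ into $\Gamma$ at random. The centre goes to a uniformly chosen vertex, and every other vertex to a uniformly chosen neighbour of the image of its parent. Then, independently for each edge of $Y_s$, draw a uniform path from $\mathcal P_e$, where $e$ is the image of that edge.

Given the earlier choices, a vertex of $Y_s$ has a prescribed image with probability at most $1/(\delta n)$. Hence two vertex-disjoint edges have prescribed images $e,e'$ with probability at most $4/(\delta n)^4$. By (2) their paths touch with probability at most $4(L+1)\eta/\delta^4$. There are fewer than $9s^2/2$ pairs of edges, so these probabilities add up to less than one. We fix an outcome in which the paths of vertex-disjoint edges never touch.

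Let $P_{a,1},\ldots,P_{a,s}$ be the paths along arm $a\in\{1,2,3\}$, counted from the centre. Define
$$K=P_{1,1}\cup P_{2,1}\cup P_{3,1},\qquad Q_a=P_{a,2}\cup\cdots\cup P_{a,s}.$$
These sets are connected, each $Q_a$ meets $K$, and no two of the $Q_a$ touch.

Within $G[Q_a]$ take a shortest path from the image of the end of arm $a$ to a vertex that is in $K$ or adjacent to $K$. It starts in $P_{a,s}$. It ends in $P_{a,2}$, because the later paths do not touch $K$. Since $P_{a,i}$ and $P_{a,i'}$ can only touch if $|i-i'|\le1$, its length is at least $s-2=t$. Its last $t+1$ vertices therefore form a leg of $K$. The three legs so obtained contradict Lemma 2. □

**Proof of Theorem 1** Throughout, $n$ is the original number of sites. By Lemma 1 the graph has $N=n^{O(1)}$ vertices. The rule has three stages.

*Stage 1.* Apply Lemma 3 to the induced copies of $Y_t$. There are at most $N^{3t+1}$ of them, and among any $t+1$ there are two that touch. After $O(\log n)$ openings the graph is $Y_t$-free.

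*Stage 2.* As long as there are at least $\delta n^2$ close pairs, name a site satisfying (1). To count the openings we use a potential of the kind introduced by Pilipczuk, Pilipczuk and Rzążewski (2021):
$$\Phi=\sum_{e\text{ close}}\bigl(1+\ln|\mathcal P_e|\bigr).$$
Initially $\Phi\le n^2(1+L\ln N)$, and deletions never increase $\Phi$. If a fraction $\varphi$ of $\mathcal P_e$ is destroyed, the contribution of $e$ falls by at least $\varphi$; this also holds for $\varphi=1$. Thus each opening lowers $\Phi$ by at least $\eta n^2$, and there are $O(\log n)$ openings.

Let $G'$ be the graph at the end of this stage. If a ball of radius $3t+1$ in $G'$ contains $\beta$ sites, then $\binom\beta2<\delta n^2$. Hence
$$\beta<1+n/8\le n/4. \tag{3}$$

*Stage 3.* If every component of $G'$ has at most $3n/4$ sites, we stop. Otherwise take a vertex $u$ in the large component. Let $D_i$ be the set of vertices at distance at most $i$ from $u$ in $G'$, and let $j$ be the least index for which $D_j$ has at least $n/4$ sites.

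We claim that $D_{j+t}$ has at most $3n/4$ sites. By (3) we have $j>t$. Choose a maximal family of legs of $D_{j-t-1}$ no two of which touch. By Lemma 2 it has at most two members.

Let $w\in D_{j+t}\setminus D_{j-1}$. On a shortest path from $u$ to $w$, the vertices at distances $j-t,\ldots,j$ form a leg of $D_{j-t-1}$. They all lie within distance $2t$ of $w$. This leg touches a chosen leg, so $w$ lies within distance $3t+1$ of the first vertex of the latter. By (3), the set $D_{j+t}\setminus D_{j-1}$ has at most $n/2$ sites. Since $D_{j-1}$ has fewer than $n/4$ sites, the claim follows.

Now let $\mathcal F$ consist of all legs of $D_j$ in $G'$. By Lemmas 2 and 3 we can destroy them with $O(\log n)$ openings. The family $\mathcal F$ and the sets $D_i$ are kept fixed during this process.

Suppose that the final graph has a path from $D_j$ to a vertex outside $D_{j+t}$, and take a shortest one. It is induced, and its last vertex in $D_{j+1}$ is followed by at least $t$ further vertices. So it contains a member of $\mathcal F$, which is impossible. Hence every component either avoids $D_j$ or lies in $D_{j+t}$. In both cases it has at most $3n/4$ sites.

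All stages only enumerate vertex sets of bounded size and compute distances. Each step therefore takes polynomial time. □

## 3. Solving the $p$-coverage problem

Write $Z_G$ for the function $Z$ of the instance with incidence graph $G$, with value $\infty$ where $q$ is out of range. If $G_0$ and $G_1$ result from closing and opening site $v$, then
$$Z_G(q)=\min\{Z_{G_0}(q),\ c_v+Z_{G_1}(q-1)\}. \tag{4}$$
If $G$ is the disjoint union of $J$ and $J'$, then
$$Z_G(q)=\min_{0\le r\le q}\{Z_J(r)+Z_{J'}(q-r)\}. \tag{5}$$
Neither identity depends on the signs of the data.

**Theorem 2** Let $H$ be a fixed tripod forest. For $H$-free incidence graphs and arbitrary real data, the values $Z(0),\ldots,Z(n)$ and corresponding optimal solutions can be computed in $O(mn)+n^{O(\log^2n)}$ time and polynomial space.

**Proof** Merge identical rows. If $n<8$, use enumeration. Otherwise explore both outcomes of every step of the rule of Theorem 1, combining the results by (4). In each final graph solve the components recursively and combine them by (5). All graphs that occur are induced subgraphs of $G$, so they are $H$-free.

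A run of the rule has at most $n$ steps. It is determined by the positions of its at most $C\log n$ openings. Hence there are $n^{O(\log n)}$ runs. Apart from the first merging of rows, the running time $f$ satisfies
$$f(n)\le n^{O(\log n)}\bigl(1+f(\lfloor3n/4\rfloor)\bigr).$$
This gives the stated bound. Depth-first evaluation needs polynomial space, also if a solution is stored with every value. □

For the remaining positive results we need only one run of the rule.

**Lemma 5** Every set $W$ of $w\ge8$ sites has a subset $X$ with $|X|\le C\log w$ and the following property. If the sites outside $W$ are closed and those in $X$ are opened, then every component has at most $3w/4$ sites.

**Proof** Close the sites outside $W$ and merge identical rows. This does not affect which sites are connected, before or after any openings. Apply Theorem 1 and open every site that is named. □

Now assume that $b\ge0$. Let $P(S)$ be the total penalty of the clients not covered by $S$. For real $q\ge0$ let $B(q)$ be the minimum of $P(S)$ over $|S|\le q$.

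On the line, $B$ is convex on the integers (Van Hoesel and Wagelmans, 1991, Theorem 2). This already fails for small instances; see Brank and Hočevar (2026, Fig. 3). However, a few additional facilities make up for the failure.

**Theorem 3** Let $H$ be a fixed tripod forest, let $G$ be $H$-free and let $b\ge0$. There is a constant $C'$, depending only on $H$, such that for all integers $0\le q_1\le q_2\le n$ and all $\lambda\in[0,1]$,
$$B\bigl(\lambda q_1+(1-\lambda)q_2+C'\log^2(q_2+2)\bigr)\le\lambda B(q_1)+(1-\lambda)B(q_2).$$

**Proof** Define $\kappa(w)=8$ for $w<8$ and $\kappa(w)=C\log w+\kappa(\lfloor3w/4\rfloor)$ otherwise. This function is non-decreasing and of order $\log^2(w+2)$.

It suffices to prove the following for all $H$-free instances, all $\lambda\in[0,1]$ and all sets $S,T$ of sites. With $w=|S\cup T|$, there is a set $R$ such that
$$|R|\le\lambda|S|+(1-\lambda)|T|+\kappa(w),\qquad P(R)\le\lambda P(S)+(1-\lambda)P(T).$$
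We use induction on $w$. If $w<8$, take $R=S\cup T$.

Otherwise apply Lemma 5 to $S\cup T$. Let $S_j$ and $T_j$ be the parts of $S$ and $T$ in the $j$-th component, and let $P_j$ be the penalty function of that component. Consider the linear program
$$\min\ \sum_j\bigl(x_jP_j(S_j)+(1-x_j)P_j(T_j)\bigr)$$
s.t.
$$\sum_j\bigl(x_j|S_j|+(1-x_j)|T_j|\bigr)\le\lambda|S|+(1-\lambda)|T|,\qquad 0\le x_j\le1.$$
Taking all $x_j=\lambda$ is feasible and has value at most $\lambda P(S)+(1-\lambda)P(T)$. An optimal vertex has at most one fractional coordinate.

Let $R$ contain $X$, the sets $S_j$ with $x_j=1$, and the sets $T_j$ with $x_j=0$. If some $x_j$ is fractional, add the set that the induction hypothesis provides for that component, with $x_j$ in place of $\lambda$. Both inequalities follow. □

## 4. Two special cases

For two classical special cases, Lemma 5 gives approximation schemes that run in polynomial time. We follow the analysis of local search by Mustafa and Ray (2010) and Chaplick et al. (2018). Lemma 5 takes the place of the planar separator theorem in a recursive division like that of Frederickson (1987).

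**Lemma 6** For every $\varepsilon\in(0,1]$ there is an integer $r$, depending only on $\varepsilon$ and $H$, with the following property. For disjoint sets $S',T'$ of sites, $W=S'\cup T'$ is a union of non-empty sets $W_i$ such that:

- $|W_i|\le r$ for all $i$, and $\sum_i|W_i|\le(1+\varepsilon)|W|$;
- every client covered by both $S'$ and $T'$ is covered by both $S'\cap W_i$ and $T'\cap W_i$ for some $i$.

**Proof** Let $w=|W|$. If $w\le r$, there is nothing to do. Otherwise take $X$ from Lemma 5, and divide the components into two groups with at most $3w/4$ sites each. Add $X$ to the sites of each group and treat the two resulting sets recursively.

Consider a client covered by both $S'$ and $T'$. If it is not covered by $X$, all its sites in $W$ lie in one component. If it is covered by $x\in X$, say with $x\in S'$, then $x$ and any site of $T'$ serving the client lie together in one of the two sets. So the second property is preserved.

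For large $r$, the sizes $w_1,w_2$ of the two sets lie in $[w/5,4w/5]$, and $w\le w_1+w_2\le w+C\log w$. In particular $\sqrt{w_1}+\sqrt{w_2}\ge\frac43\sqrt w$.

We show by induction that, for $w\ge r/5$, the total size of the final sets is at most
$$(1+\varepsilon)w-\varepsilon\sqrt{rw/5}.$$
This holds for $r/5\le w\le r$. The induction step requires $\frac{\varepsilon}{3}\sqrt{rw/5}\ge2C\log w$ for all $w>r$, which is true if $r$ is large enough. □

Let $S$ be a current solution and $T$ an optimal one. Apply Lemma 6 to $S'=S\setminus T$ and $T'=T\setminus S$. Let $S_i$ consist of the sites of $S'$ that lie in $W_i$ and in no other set, and let $T_i=T'\cap W_i$. *Move* $i$ removes $S_i$ and adds $T_i$. Its *surplus* is $d_i=|T_i|-|S_i|$. Counting repeated sites gives
$$|T|-|S|\le\sum_id_i\le|T|-|S|+\varepsilon(|S|+|T|). \tag{6}$$

A client covered by both $S$ and $T$ remains covered after any collection of moves. This is clear if it is covered by $S\cap T$. Otherwise some $W_i$ contains a site of $S'$ and a site of $T'$ that serve it. The first can only be removed by move $i$, and that move adds the second.

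**Subcase I:** *all clients must be covered, with as few facilities as possible.* Start with any cover. As long as possible, obtain a smaller cover by replacing at most $r$ sites. This takes $mn^{O(r)}$ time.

For the final cover $S$ every move has $d_i\ge0$. By (6), $(1-\varepsilon)|S|\le(1+\varepsilon)|T|$.

**Subcase II:** *$p$ facilities must cover the largest possible weight, where the clients have weights $b_i\ge0$.* This is the maximal covering problem. Let $1\le p\le n$, let $g(S)$ be the weight covered by $S$, and let $g^*$ be the optimum. Start with any $p$ sites. Repeat $\lceil4p/\varepsilon\rceil$ times: pass to the best set of $p$ sites that contains at most $r(2r+1)$ new ones.

To analyse one step, assign each client covered by $T$ but not by $S$ to one move that covers it. Charge each client covered by $S$ but not by $T$ to one site of $S'$ that serves it. The *gain* of move $i$ is the weight assigned to it minus the weight charged to $S_i$. Any collection of moves raises $g$ by at least the sum of their gains. All gains together are at least $g^*-g(S)$.

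A set of $p+e$ sites has a subset of size $p$ that covers at least a fraction $p/(p+e)$ of its weight, as a random choice shows. This subset covers at most $g^*$, so the loss is at most $eg^*/p$. We therefore add $\sum_id_i$ dummy moves, each with surplus $-1$ and gain $-g^*/p$. By (6) their number lies between 0 and $2\varepsilon p$.

The surpluses are now integers in $[-r,r]$ with sum zero. They can be ordered so that all partial sums lie in $[-r,r]$. If there are more than $2r+1$ terms, two of the first $2r+2$ partial sums coincide. Removing the terms between them and repeating, we partition the moves into groups of size at most $2r+1$ and surplus zero.

Each group contains a genuine move, so there are at most $4p$ groups. Each group yields a permitted exchange worth at least its total gain, after filling up with sites of $S$ if necessary.

If $g(S)<(1-3\varepsilon)g^*$, the gains add up to more than $\varepsilon g^*$. The step then improves $g$ by more than $\varepsilon g^*/(4p)$. This cannot happen in every step, so the final value is at least $(1-3\varepsilon)g^*$.

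We have proved the following.

**Theorem 4** Let $H$ be a fixed tripod forest. On $H$-free incidence graphs, minimum cardinality set covering and maximal covering with non-negative client weights have polynomial-time approximation schemes. □

## 5. The remaining classes

Call a graph *$h$-sparse* if its degrees are at most three, its cycles have length more than $h$, and any two vertices of degree three have distance more than $h$. Every induced subgraph with at most $h$ vertices of such a graph is a tripod forest (Alekseev, 1982).

**Theorem 5** Let $\mathcal H$ be a finite list of graphs, none of which is a tripod forest. On the incidence graphs that are $H$-free for all $H\in\mathcal H$, the following hold.

(a) Minimum cardinality set covering and maximal covering are NP-hard. They have no polynomial-time approximation scheme unless P = NP.

(b) There are $\gamma>0$ and arbitrarily large instances with $b\ge0$ in which, for some $q_1<q_2$,
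$$B\Bigl(\frac{q_1+q_2}2+\gamma n\Bigr)>\frac{B(q_1)+B(q_2)}2.$$

**Proof** Let $h$ bound the number of vertices of the graphs in $\mathcal H$, and fix an odd $k>h$. It suffices to construct $h$-sparse incidence graphs.

(a) Vertex covering on cubic graphs $(V,E)$ is NP-hard and has no approximation scheme unless P = NP (Alimonti and Kann, 2000). Replace every edge by a path with $2k+1$ edges. This raises the optimum $\tau$ by exactly $k|E|$, and every cover of the new graph yields a cover of the old one with at least $k|E|$ fewer vertices (Poljak, 1974).

Take the vertices of the new graph as sites and its edges as clients. The incidence graph is $h$-sparse. Since $|E|\le3\tau$, an approximation scheme for this set covering problem would give one for the original problem.

Now consider maximal covering with unit weights. An exact algorithm decides whether $p$ sites cover all clients. Given an approximation scheme, run it for every $p$ and add one site for each uncovered client. For the right $p$ there are at most $3p$ clients, so at most $3\varepsilon p$ sites are added. This would be a scheme for set covering.

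(b) There are $\alpha>0$ and arbitrarily large cubic graphs, with $\nu$ vertices, in which every vertex set $U$ is left by $e(U)\ge\alpha\min\{|U|,\nu-|U|\}$ edges (see Hoory, Linial and Wigderson, 2006). Replace each of the $3\nu/2$ edges by a path with $2k$ edges.

The vertices are the sites, and each edge is a client with penalty $2\nu$. For the middle vertex of each path, add a client with penalty 1 that is served only by this vertex. The incidence graph is $h$-sparse.

The vertices in even positions on the paths, the original ones included, cover all edges. Their number is $q_1=\nu+3(k-1)\nu/2$, so $B(q_1)\le3\nu/2$. The $q_2=q_1+\nu/2$ vertices in odd positions cover all clients, so $B(q_2)=0$.

Let $R$ be a set of sites with $P(R)\le3\nu/4$. It covers all edges and contains at least $3\nu/4$ middle vertices. Let $U$ be the set of original vertices outside $R$.

Every path has at least $k-1$ inner vertices in $R$. If it has exactly $k-1$, they are those in even positions. In that case both ends belong to $R$ and the middle vertex does not. Let $f$ be the number of paths with at least $k$ inner vertices in $R$. It follows that
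$$f\ge3\nu/4,\qquad 2f\ge3|U|+e(U),\qquad |R|-q_1\ge f-|U|.$$

If $|U|\le\nu/4$, then $f-|U|\ge\nu/2$. If $|U|\ge3\nu/4$, then $f-|U|\ge|U|/2\ge3\nu/8$. Otherwise
$$3(f-|U|)\ge f+e(U)\ge3\nu/4+\alpha\nu/4.$$
In all cases $|R|\ge(q_1+q_2)/2+\nu\min\{1/8,\alpha/12\}$. Since $n=O(\nu)$, the statement follows. □

Theorems 2 to 5 complete the classification for forbidden induced subgraphs.

A forbidden *submatrix*, taken up to permutations of rows and columns, is a finer restriction, because it distinguishes clients from sites. A matrix is of *site type* if its incidence graph is a tripod forest in which all centres are sites. It is of *client type* if its transpose is of site type. A matrix whose graph is a union of paths is of both types.

**Theorem 6** Let $\mathcal M$ be a finite list of forbidden submatrices. If $\mathcal M$ contains a matrix of site type and a matrix of client type, then the conclusions of Theorems 2 to 4 hold for the matrices avoiding $\mathcal M$. Otherwise the $p$-coverage problem on these matrices is NP-hard when penalties of either sign are allowed.

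**Proof** Let $h$ bound the number of vertices in the incidence graphs of the members of $\mathcal M$.

Suppose that both types occur. Among $2h$ copies of $Y_{h+1}$ that do not touch, there are $h$ whose centres are all sites or all clients. These contain the member of $\mathcal M$ of the corresponding type. Hence a matrix avoiding $\mathcal M$ has an $H$-free incidence graph, where $H$ consists of $2h$ copies of $Y_{h+1}$.

If no member is of site type, use the instances of Theorem 5(a). All their vertices of degree three are sites, so they avoid $\mathcal M$.

If no member is of client type, let $(V',E')$ be the subdivided graph from that proof, and let $\tau'$ be its vertex cover number. Introduce a client with penalty $-1$ for every vertex and a client with penalty 2 for every edge. For each incidence of a vertex and an edge, introduce a site of cost zero that serves these two clients. The incidence graph is $h$-sparse and all its vertices of degree three are clients. So the matrix avoids $\mathcal M$.

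Take $p=n$. Covering an uncovered edge client gains 2 and loses at most 1, so an optimal solution covers all edge clients. The vertex clients that it covers then form a vertex cover. Conversely, every vertex cover yields a solution that covers all edge clients and no vertex client outside it. Hence the optimal cost is $\tau'-|V'|$. □

With non-negative penalties the last construction is not available. One might therefore expect that excluding a single matrix of site type is always enough. This is false.

**Theorem 7** Minimum cardinality set covering is NP-hard on matrices with at most three 1's in every row and column whose incidence graph has no induced $Y_4$ with a site as its centre.

**Proof** Satisfiability is NP-complete for clauses of size at most three when each variable occurs at most three times (Tovey, 1984). After removing pure literals and renaming, each variable occurs at most twice positively and once negatively.

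For each variable introduce sites $u,u',a,z$, and three clients served by
$$\{u,a\},\qquad\{a,u'\},\qquad\{u,u',z\}.$$
The sites $u$ and $u'$ represent the positive occurrences, and $z$ represents the negative one. Each clause is a client, served by the sites that represent its literals.

No single site covers the three clients of a variable. The pairs that do are $\{u,u'\}$, $\{a,z\}$, $\{a,u\}$ and $\{a,u'\}$. Hence there is a cover with two sites per variable if and only if the formula is satisfiable.

Only sites of the form $u$ or $u'$ can have degree three. Suppose that $u$ is the centre of an induced $Y_4$; the other case is symmetric. One arm must be $\{u,a\},\,a,\,\{a,u'\},\,u'$. But $u'$ is adjacent to $\{u,u',z\}$, the first vertex of another arm. □

## 6. Concluding remarks

Among the classes defined by finitely many forbidden induced subgraphs, those that exclude a tripod forest are exactly the ones in which the convexity found on the line survives up to a polylogarithmic shift. Unless P = NP, they are also exactly the ones on which the two special cases of Section 4 have approximation schemes. Unless every problem in NP has a quasi-polynomial algorithm, they are exactly the ones on which the $p$-coverage problem has such an algorithm.

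Two matters are not settled here. First, the exact algorithm is quasi-polynomial, and we do not prove a polynomial bound.

Second, for non-negative penalties our classification of forbidden submatrices is complete for lists closed under transposition, but not for all lists. For a single forbidden matrix, Theorems 6 and 7 and their proofs leave the matrices of site type that contain a tripod and in which every tripod has an arm of length at most three. The corresponding classes contain all edge covering problems, so an algorithm for them would have to solve matching problems as well.
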